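# THE LIMITS OF GENERALIZED CROSS-VALIDATION FOR SPARSE AND DENSE FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified theory of Zhang and Wang (2016) for local linear mean and covariance estimators uses deterministic bandwidths and leaves the consistency of generalized cross-validation (GCV) open. We determine how much of that theory survives when GCV is applied to the pooled scatterplot. We assume smoothness and moment conditions, polynomially bounded numbers of observations per subject, and weights under which no subject dominates. The mean is taken as known in covariance estimation.

An explicit index of the weights and the design has a sharp threshold. Above it, GCV attains the rate of the best bandwidth. Below it, GCV collapses to the bottom of the search range and loses a power of the sample size $n$. Even with a uniform design, equal weights and $N$ observations per subject, GCV for the covariance is asymptotically optimal if and only if $N=o(n^{1/4})$. For ultra-dense data it selects a bandwidth of order $1/N$. With the Epanechnikov kernel and no measurement error, its asymptotic risk is then $25/4$ times that of the sample covariance of the true curves.

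We also prove a lower bound for all criteria that multiply the residual sum of squares by a penalty not involving the responses. When $N=\lceil n^{1/4}\rceil$, none of them has an asymptotic risk ratio for the covariance that is bounded over models. In contrast, a fixed linear combination of three residual sums of squares is asymptotically optimal for all the sampling plans and weights considered.

*MSC2020 subject classifications.* Primary 62G20; secondary 62G08, 62R10.

*Key words and phrases.* Bandwidth selection, generalized cross-validation, local linear smoothing, ultra-dense data, weighing schemes.

## 1. Introduction

The mean and covariance of a random curve are often estimated by smoothing a scatterplot that pools the data of $n$ subjects [Yao, Müller and Wang (2005), Li and Hsing (2010)]. Zhang and Wang (2016) analyzed these smoothers for arbitrary numbers $N_i$ of observations and general weights. The main examples are equal weight per observation (OBS) and equal weight per subject (SUBJ). They classified data as non-dense, dense or ultra-dense. With a common $N$, the three types correspond to $N/n^{1/4}$ tending to zero, a positive constant or infinity. In the last case a suitable bandwidth gives the same limit distribution as observing the curves in full. Related work treats optimal weights [Zhang and Wang (2018)] and minimax rates [Cai and Yuan (2011), Yan and Yao (2026)].

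In practice the bandwidth is chosen from the data. Section 6 of Zhang and Wang (2016) mentions GCV [Craven and Wahba (1979)] as an inexpensive choice that might undersmooth less than cross-validation, and notes that its consistency is unknown. Existing theory for curve data concerns other criteria. Leave-one-curve-out cross-validation [Rice and Silverman (1991)] was studied for mean estimation by Hart and Wehrly (1993) and Xu and Huang (2012). Gu and Ma (2005) justified GCV when random effects are fitted explicitly. The covariance criterion called iGCV by Xiao et al. (2018) approximates deletion of whole subjects and is also different from the one studied here.

The closest earlier results come from ordinary regression. For equally spaced data with independent homoscedastic errors, GCV and many other penalized residual criteria are equivalent and asymptotically optimal [Rice (1984), Härdle, Hall and Marron (1988)]. Heteroscedasticity can destroy this optimality [Härdle and Marron (1985), Andrews (1991)]. Positive serial correlation can reverse the sign of the variance term in such a criterion and cause severe undersmoothing [Altman (1990), Chu and Marron (1991), Hart (1991)]. Both mechanisms reappear below. Raw covariances have a further feature: those that share a measurement lie on a line of the scatterplot and are correlated along it. GCV treats these ridges as signal, and they matter more as each subject is measured more often.

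We obtain three main results, under the assumptions in Appendix A and with the mean known in covariance estimation.

First, there is a sharp threshold between rate optimality and collapse (Theorem 4.1). Consider a uniform design, the Epanechnikov kernel and SUBJ weights. GCV for the covariance collapses if the ratio of the harmonic to the arithmetic mean of $N_i(N_i-1)$ has a limit below $17/25$, and it is rate optimal if the limit is above $17/25$. Collapse already occurs when $N_i$ is uniform on $\{2,3,4,5\}$.

Second, the ultra-dense theory for the covariance does not extend to GCV bandwidths, even with a uniform design and equal $N_i$. The asymptotic variance is inflated, and its discontinuity on the diagonal persists (Corollary 4.2). For Gaussian curves, OBS weights, a uniform design and the Epanechnikov kernel, the worst limiting risk ratio over sampling plans and noise levels is exactly $25/4$ (Theorem 4.2).

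Third, no redefinition of the degrees of freedom repairs GCV for the covariance. Every multiplicative penalty that does not involve the responses has an arbitrarily large risk ratio on some model with dense data (Theorem 5.1). The residual sums of squares nevertheless contain enough information, since a combination of three of them gives an asymptotically optimal bandwidth (Theorem 5.2).

Section 2 defines the estimators and the criterion, and Section 3 gives a uniform expansion of the criterion. Section 4 describes the GCV bandwidth, and Section 5 treats general penalties. Section 6 evaluates the limits in the four designs of Zhang and Wang (2016), and Section 7 concludes. Assumptions and proofs are in the appendices.

## 2. Methodology

We observe
$$Y_{ij}=\mu(T_{ij})+U_i(T_{ij})+e_{ij},\qquad i\le n,\ j\le N_i .$$
The times have density $f$ on $[0,1]$, the centered curves $U_i$ have covariance $\gamma$, and the errors have variance $\sigma^2\ge0$. We treat the two targets together by letting $d$ be the dimension of the scatterplot. Subject $i$ contributes $M_i$ records $(x_{i\mathbf j},Z_{i\mathbf j})$.

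- **Mean, $d=1$.** The target is $g=\mu$. The records are $(T_{ij},Y_{ij})$, and $M_i=N_i$.
- **Covariance, $d=2$.** The target is $g=\gamma$. For $j\ne l$ there is a record at $(T_{ij},T_{il})$ with response $[Y_{ij}-\mu(T_{ij})][Y_{il}-\mu(T_{il})]$, and $M_i=N_i(N_i-1)$. As in Sections 3.2 and 4.2 of Zhang and Wang (2016), $\mu$ is known.

Each record of subject $i$ has weight $v_i>0$. The subject's total weight is $m_i=M_iv_i$, and $\sum_i m_i=1$. With $M=\sum_iM_i$, the OBS scheme is $v_i=1/M$ and the SUBJ scheme is $m_i=1/n$.

Let $\hat g_h$ be the weighted local linear estimator with bandwidth $h$ and kernel $\mathbf K(u)=\prod_{k\le d}K(u_k)$. Let $\operatorname{df}(h)$ be the trace of the $M\times M$ matrix that maps responses to fitted values. Define
$$\operatorname{RSS}(h)=\sum_iv_i\sum_{\mathbf j}[Z_{i\mathbf j}-\hat g_h(x_{i\mathbf j})]^2,\qquad 
\operatorname{GCV}(h)=\frac{\operatorname{RSS}(h)}{[1-\kappa_n\operatorname{df}(h)/M]^2}.$$
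Standard GCV has $\kappa_n=1$. Other deterministic values $\kappa_n\ge0$ rescale the degrees of freedom. The selected bandwidth $\hat h$ minimizes GCV over
$$H_n=[h_-,\,n^{-\eta}],\qquad h_-=(n^{\eta}v_{\max})^{1/d},$$
where $\eta>0$ is small. For equal weights, a window of width $h_-$ contains about $n^\eta$ records.

We next define the risk. Put $p(x)=\prod_kf(x_k)$, and write $\langle\cdot,\cdot\rangle_p$ and $\|\cdot\|_p$ for the inner product and norm of $L^2(p\,dx)$. Let
$$\|K\|^2=\int K^2,\qquad B=\tfrac12\Big(\int u^2K(u)\,du\Big)\Delta g,\qquad \beta=\|B\|_p^2,$$
where $\Delta$ is the Laplacian. The weights and counts enter through
$$a_0=\sum_im_i^2,\qquad a_1=\sum_i\frac{m_i^2}{N_i},\qquad a_2=\sum_i\frac{m_i^2}{N_i(N_i-1)} .$$
The last is used only for $d=2$. In both cases $a_d=\sum_im_iv_i$.

For $d=1$, let
$$I_0=\int\gamma(t,t)f(t)\,dt,\qquad I_1=\int[\gamma(t,t)+\sigma^2]\,dt,\qquad J=I_0+\sigma^2 .$$
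For $d=2$, the variance functions of Zhang and Wang (2016) are
$$V_3(s,t)=\operatorname{Var}[U(s)U(t)],\qquad V_2(s,t)=V_3(s,t)+\sigma^2\gamma(t,t),$$
$$V_1(s,t)=V_3(s,t)+\sigma^2[\gamma(s,s)+\gamma(t,t)]+\sigma^4,$$
and we let
$$I_0=\iint V_3\,p,\qquad I_1=\iint V_2(s,t)f(t)\,ds\,dt,\qquad I_2=\iint V_1,\qquad J=\iint V_1\,p .$$

With $A_r=\|K\|^{2r}a_rI_r$, the asymptotic mean integrated squared error is
$$R(h)=\beta h^4+\sum_{r=0}^d\binom dr\frac{A_r}{h^r}.$$
Up to a factor $1+O(h)$, this is the squared bias plus the variance in Theorems 3.1 and 3.2 of Zhang and Wang (2016), integrated against $p$. Let $h_0$ minimize $R$ on $(0,\infty)$, and put
$$R_*=R(h_0),\qquad \mathcal E(h)=R(h)/R_* .$$
A selector is *asymptotically optimal* if its risk ratio $\mathcal E$ tends to one in probability. It is *rate optimal* if the ratio is $O_p(1)$.

We have $R_*\asymp a_0+a_d^{4/(4+d)}$. We call the data *non-dense* if $a_0/a_d^{4/(4+d)}\to0$ and *ultra-dense* if this ratio tends to infinity. For equal counts and weights, these conditions are $N/n^{1/4}\to0$ and $N/n^{1/4}\to\infty$.

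Finally, set
$$\chi=K(0)/\|K\|^2\ge1,\qquad \rho=2\chi-1\ge 1 .$$
The Epanechnikov kernel has $\chi=5/4$ and $\rho=3/2$.

## 3. Expansion of the criterion

Let $D_i=U_i$ for $d=1$, and $D_i(s,t)=U_i(s)U_i(t)-\gamma(s,t)$ for $d=2$. Then $\bar D=\sum_im_iD_i$ is the error of the weighted sample mean or sample covariance of the true curves.

**THEOREM 3.1.** *Under the assumptions in Appendix A, the following hold uniformly in $h\in H_n$:*
$$\|\hat g_h-g\|_p^2=R(h)+2h^2\langle B,\bar D\rangle_p+\big(\|\bar D\|_p^2-A_0\big)+o_p(R(h)),\tag{3.1}$$
$$\operatorname{RSS}(h)=C_n+\beta h^4+\sum_{r=1}^d\binom dr(1-2\chi^r)\frac{A_r}{h^r}+o_p(R(h)),\tag{3.2}$$
$$\operatorname{df}(h)=[K(0)/h]^d[1+o_p(1)].\tag{3.3}$$
*The random variable $C_n$ does not depend on $h$, and $C_n\to J$ in probability.*

Define the index
$$\lambda_n=\kappa_n\cdot\frac1{Ma_d}\cdot\frac J{I_d}.$$

**COROLLARY 3.1.** *Suppose also that $\lambda_n\to\lambda\in[0,\infty)$, and put $\theta=1+2\chi^d(\lambda-1)$. Then, uniformly on $H_n$,*
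$$\operatorname{GCV}(h)=C_n+o_p(R(h))+\begin{cases}\beta h^4+\theta A_1/h,&d=1,\\[2pt] \beta h^4+\theta A_2/h^2-2\rho A_1/h,&d=2.\end{cases}$$

**REMARK 1.** (i) The two explicit random terms in (3.1) have mean zero. For non-dense data they are uniformly $o_p(R(h))$, so statements about $R$ then hold for the realized loss as well.

(ii) The factor $1/(Ma_d)$ equals one for OBS. For SUBJ it is the harmonic mean of the $M_i$ divided by their arithmetic mean. Taking $\kappa_n=Ma_d$ removes it. The factor $J/I_d$ equals one for a uniform design, and is small when the variance is large where observations are scarce.

(iii) For $d=2$, the term in $A_1/h$ comes from records that share one measurement. Its coefficient is $2$ in the risk and $-2\rho$ in the criterion, whatever the value of $\lambda$.

## 4. The bandwidth selected by GCV

Throughout this section, the assumptions in Appendix A hold and $\lambda_n\to\lambda\in[0,\infty)$. Put
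$$\lambda_*=1-\frac1{2\chi^d},$$
so that $\theta$ has the sign of $\lambda-\lambda_*$. For the Epanechnikov kernel, $\lambda_*=3/5$ for the mean and $\lambda_*=17/25$ for the covariance.

**THEOREM 4.1.** *Let $d\in\{1,2\}$.*

(a) *If $\lambda>\lambda_*$, then $\mathcal E(\hat h)=O_p(1)$ and $\|\hat g_{\hat h}-g\|_p^2=O_p(R_*)$.*

(b) *If $\lambda<\lambda_*$, then in probability*
$$\hat h/h_-\to1,\qquad \|\hat g_{\hat h}-g\|_p^2\big/R(h_-)\to1 .$$
*Moreover, $R(h_-)\asymp n^{-\eta}a_d/v_{\max}$ and $\mathcal E(h_-)\ge cn^{\delta/2-\eta}$, where $c>0$ and $\delta$ is the constant in* (C1).

**REMARK 2.** If the weights are all of the same order, the loss in (b) is of order $n^{-\eta}$, however small $\eta$ is. Extending the search below $h_-$ can only decrease $\hat h$.

Collapse does not require unequal weights. Take equal counts and weights, $\kappa_n=1$, $f(t)=3/2-t$ and $U(t)=Gt^2$ with $G$ standard normal. For the covariance with $\sigma=0$,
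$$\lambda=\Big(\int t^4f(t)\,dt\Big/\int t^4\,dt\Big)^2=\frac49<\frac{17}{25}.$$
GCV with the Epanechnikov kernel therefore collapses, for sparse and ultra-dense data alike. By continuity, it also does so for small $\sigma>0$.

### 4.1. Mean function

**COROLLARY 4.1.** *Let $d=1$ and $\lambda>\lambda_*$. The following limits hold in probability.*

(a) *For non-dense data, $\hat h/h_0\to\theta^{1/5}$ and $\mathcal E(\hat h)\to(4+\theta)/(5\theta^{1/5})$.*

(b) *For ultra-dense data, $\mathcal E(\hat h)\to1$.*

(c) *If $\lambda=1$, then $\mathcal E(\hat h)\to1$ for every type of data.*

In particular, standard GCV is asymptotically optimal for the OBS mean estimator under a uniform design.

### 4.2. Covariance function

Define
$$\pi_n=\frac{a_1^2}{a_0a_2}\le1,\qquad \iota=\frac{I_1^2}{I_0I_2}.$$
For equal counts and weights, $\pi_n=1-1/N$.

**THEOREM 4.2.** *Let $d=2$ and $\lambda>\lambda_*$.*

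(a) *For non-dense data, $\hat h/h_0\to\theta^{1/6}$ and $\mathcal E(\hat h)\to(2+\theta)/(3\theta^{1/3})$ in probability.*

(b) *For ultra-dense data,*
$$\mathcal E(\hat h)=1+\big[(1+\rho/\theta)^2-1\big]\pi_n\iota+o_p(1).$$

(c) *If $\lambda=1$, then GCV is asymptotically optimal if and only if $a_1^2/a_2=o(a_0+a_2^{2/3})$. For equal counts and weights, this condition is $N=o(n^{1/4})$.*

(d) *If $\lambda=1$ and $\iota\le1$, then $\mathcal E(\hat h)\le4\chi^2+o_p(1)$ for every type of data.*

**REMARK 3.** For a uniform design,
$$I_0I_2-I_1^2=\sigma^4(I_0-\tau^2),\qquad \tau=\int\gamma(t,t)\,dt .$$
Gaussian curves have $I_0=\tau^2+\iint\gamma^2$, and hence $\iota\le1$. Also $\iota=1$ whenever $\sigma=0$. Thus (d) applies to standard GCV with OBS weights, a uniform design and Gaussian curves. By (b), the bound is attained for ultra-dense data with equal counts and $\sigma=0$. The constant $4\chi^2$ is at least $4$ for every admissible kernel and equals $25/4$ for the Epanechnikov kernel.

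The next result replaces the ultra-dense limit theory when the bandwidth comes from GCV.

**COROLLARY 4.2.** *Let $d=2$, $f\equiv1$ and $\kappa_n=1$. Suppose that counts and weights are equal and $N/n^{1/4}\to\infty$. Put $x_*=\|K\|^2I_2/(\rho I_1)$.*

(a) *$N\hat h\to x_*$ in probability.*

(b) *The realized loss satisfies*
$$n\|\hat\gamma_{\hat h}-\gamma\|_p^2=n\|\bar D\|_p^2+(4\chi^2-1)I_1^2/I_2+o_p(1).$$

(c) *For fixed $s,t\in(0,1)$ with $V_1(s,t)>0$, the variable $\sqrt n\,[\hat\gamma_{\hat h}(s,t)-\gamma(s,t)]$ converges to a centered normal law with variance*
$$V_3(s,t)+[1+1(s=t)]\Big\{\frac{\|K\|^2}{x_*}[V_2(s,t)+V_2(t,s)]+\frac{\|K\|^4}{x_*^2}V_1(s,t)\Big\}.\tag{4.1}$$

**REMARK 4.** A deterministic bandwidth with $1/N\ll h\ll n^{-1/4}$ gives the variance $V_3(s,t)$. For the Epanechnikov kernel and $\sigma=0$, we have $N\hat h\to2/5$. The variance (4.1) is then $(25/4)V_3$ off the diagonal and $(23/2)V_3$ on it. A nominal 95% interval that is centered at the GCV estimator and uses $V_3$ has limiting coverage of about 57% off the diagonal.

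## 5. General penalties

Call a selector *multiplicative* if it minimizes
$$\operatorname{RSS}(h)\,\Xi_n\big(h;\{T_{ij}\}\big)$$
over $H_n$. Here $\Xi_n$ is any positive function of the bandwidth and the observation times for which the minimum is attained. This class contains GCV, AIC, corrected AIC, BIC and Rice's criterion, under any definition of degrees of freedom that does not use the responses.

**THEOREM 5.1.** *Let $d=2$, $f\equiv1$ and $N_i=\lceil n^{1/4}\rceil$, with equal weights, a kernel satisfying* (A1)*, and $0<\eta<1/6$. For every $\Lambda<\infty$ there are two models $P_1,P_2$, which satisfy* (B1)–(B4) *and do not depend on $n$, such that every multiplicative selector $\check h$ has*
$$\liminf_{n\to\infty}\ \max_{k=1,2}P_k\{\mathcal E(\check h)>\Lambda\}\ge\frac12 .$$
*For some $\Lambda>1$, the same conclusion holds with two Gaussian models.*

The reason is a conflict of directions. When the ridges become stronger relative to the other terms, the best bandwidth increases. To first order, the bandwidth chosen by a multiplicative selector cannot.

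Expansion (3.2) suggests a criterion outside this class. Let $c_1,c_2,c_3$ solve
$$\frac{c_1}{16}+c_2+16c_3=1,\qquad 2^rc_1+c_2+2^{-r}c_3=\frac1{1-2\chi^r},\quad r=1,2 .$$
After rescaling its rows, this is a Vandermonde system with nodes $16$, $1/2$ and $1/4$, so the solution is unique. For the Epanechnikov kernel it is approximately $(0.113,-0.954,0.122)$.

**THEOREM 5.2.** *Let $\tilde h$ minimize*
$$c_1\operatorname{RSS}(h/2)+c_2\operatorname{RSS}(h)+c_3\operatorname{RSS}(2h)$$
*over $H_n$. Under the assumptions in Appendix A, $\mathcal E(\tilde h)\to1$ in probability, for both $d=1$ and $d=2$.*

**REMARK 5.** The construction is Richardson extrapolation applied to (3.2). Ruppert (1997) used fits at several bandwidths in a related way to estimate bias. The criterion needs no trace, no variance estimate and no deletion of subjects. Its coefficients depend only on the kernel.

## 6. Examples

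We evaluate the limits in the simulation model of Zhang and Wang (2016). It has a uniform design, the Epanechnikov kernel, $\sigma^2=0.01$, and smooth Gaussian curves with eigenvalues $(k+1)^{-2}$, $k=1,\dots,4$. This gives $\iota\approx0.9999$. We take $\kappa_n=1$ and condition on the counts. In each setting, (C1) holds with $\delta=1/3$ with probability tending to one.

- *Setting 1:* $N_i$ is uniform on $\{2,3,4,5\}$. The data are non-dense. For SUBJ, $\lambda=480/539$ for the mean and $\lambda=1/2$ for the covariance.
- *Settings 2 and 3:* $N_i=n/4$ with probability $1/2$ or $n^{-1/2}$, respectively, and $N_i$ is as in Setting 1 otherwise. For SUBJ, $\lambda=0$. For OBS, the data are ultra-dense in the sense of Section 2, and $\pi_n\to1$.
- *Setting 4:* $N_i$ is uniform between $n/8$ and $3n/8$. The data are ultra-dense. For OBS, $\pi_n\to1500/1573$. For the SUBJ mean, $\lambda=1/\log3$. For the SUBJ covariance, $\lambda=9/13$, $\theta=1/26$ and $\pi_n\to\frac34(\log3)^2$.

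TABLE 1. *Limits of $\mathcal E(\hat h)$, computed from Section 4 and rounded. The entry $\infty$ denotes collapse.*

| | Setting 1 | Setting 2 | Setting 3 | Setting 4 |
|---|---|---|---|---|
| Mean, OBS | 1 | 1 | 1 | 1 |
| Mean, SUBJ | 1.01 | $\infty$ | $\infty$ | 1 |
| Covariance, OBS | 1 | 6.25 | 6.25 | 6.01 |
| Covariance, SUBJ | $\infty$ | $\infty$ | $\infty$ | 1448 |

The last entry is large because $9/13$ lies just above the threshold $17/25$.

## 7. Conclusion

Under our assumptions, the $L^2$ rates of Zhang and Wang (2016) carry over to GCV bandwidths when $\lambda>\lambda_*$ and fail when $\lambda<\lambda_*$. Their equivalence between ultra-dense and fully observed data fails for the covariance under standard GCV, even in a balanced uniform design. By Theorem 5.1, changing the multiplicative penalty cannot give an asymptotically optimal covariance bandwidth for all models. Theorem 5.2 provides a criterion that does.

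The results are asymptotic and make no claim about finite samples. We have not treated the boundary case $\lambda=\lambda_*$ or raw covariances formed from an estimated mean.

## APPENDIX A: ASSUMPTIONS

The kernel, $\mu$, $f$ and the laws of $U$ and $e$ do not depend on $n$. The counts and weights are deterministic and may depend on $n$.

**A.1. Kernel function.**

(A1) $K$ is a symmetric probability density that vanishes outside $[-1,1]$, is Lipschitz on $\mathbb R$, and is maximal at $0$.

**A.2. Time points and true functions.**

(B1) The $T_{ij}$ are i.i.d., and $f$ is Lipschitz and positive on $[0,1]$.

(B2) The $U_i$ are i.i.d. centered measurable processes, and the $e_{ij}$ are i.i.d. and centered. Times, curves and errors are mutually independent.

(B3) The target $g$ has Lipschitz second derivatives, $\beta>0$ and $I_0>0$.

(B4) $\sup_tEU(t)^{4d}<\infty$ and $Ee^{4d}<\infty$. For some $\alpha\in(0,1]$, $E|U(s)-U(t)|^{2d}\le C|s-t|^{2d\alpha}$.

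**A.3. Counts, weights and search range.**

(C1) For some $\delta>0$ and all large $n$,
$$d\le N_i\le n^{1/\delta},\qquad m_{\max}^2\le n^{-\delta}a_0,\qquad m_{\max}v_{\max}\le n^{-\delta}a_d .$$

(C2) $0<\eta<\delta/6$.

The last two conditions in (C1) ensure that no subject dominates $a_0$ or $a_d$. For equal counts and weights, (C1) holds whenever $N\ge d$ is bounded by a power of $n$.

## APPENDIX B: EXPANSION OF THE CRITERION

Constants $C,c>0$ do not depend on $n$ or $h\in H_n$. The symbol $\omega$ denotes a bound of the form $Cn^{-c}$ and may change between occurrences. In particular, $h^\alpha\le\omega$. We write $R=R(h)$, $\|X\|_{(2)}=(EX^2)^{1/2}$ and $\mathbf K_h=h^{-d}\mathbf K(\cdot/h)$.

Let $\varepsilon_{i\mathbf j}=Z_{i\mathbf j}-g(x_{i\mathbf j})$, and define the random measures
$$\nu_i=v_i\sum_{\mathbf j}\delta_{x_{i\mathbf j}},\qquad \xi_i=v_i\sum_{\mathbf j}\varepsilon_{i\mathbf j}\delta_{x_{i\mathbf j}},\qquad \nu=\sum_i\nu_i,\qquad \xi=\sum_i\xi_i .$$
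Given the collection $\mathcal T$ of all times, the $\xi_i$ are independent and centered, and $E(\varepsilon_{i\mathbf j}^4\mid\mathcal T)\le C$. By (B4), $\|D_i(x)-D_i(y)\|_{(2)}\le C|x-y|^\alpha$.

Put $r_i=m_i^2[1+1/(N_ih)]^d$. Since $I_0>0$, all the $I_r$ are positive. Since $a_0\le m_{\max}$, (C1) gives $m_{\max}\le n^{-\delta}$. Also $a_d\le v_{\max}\le n^{-\eta}h^d$. These facts and (C1) yield
$$R\asymp h^4+\sum_ir_i,\qquad R\le\omega,\qquad \max_ir_i\le\omega R,\qquad a_1\le ChR.\tag{B.1}$$

A *small box* is a product of subintervals of $[0,1]$, each of length at most $5h$. Let $\Sigma$ be the set of points of $[0,1]^d$ within $2h$ of the boundary, and let
$$E_h(x,y)=h^{-d}1\{|x-y|_\infty\le2h\}.$$

### B.1. The design

**LEMMA 1.** *There are $\mathcal T$-measurable events $\Omega_n$, with $P(\Omega_n)\to1$, on which*
$$\Big|\nu(Q)-\int_Qp\Big|\le Cn^{-\eta/4}h^d$$
*for every $h\in H_n$ and every small box $Q$.*

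**PROOF.** Fix $h$ and $Q$. The number of times of subject $i$ in one side of $Q$ is binomial with mean at most $CN_ih$. By Chernoff's inequality, it exceeds $C(N_ih+\log^2n)$ with probability at most $e^{-\log^2n}$. Outside these events,
$$\nu_i(Q)\le C(m_ih^d+v_i\log^4n)\le\vartheta h^d,\qquad \vartheta=Cn^{-\eta}\log^4n .$$

Truncate each $\nu_i(Q)$ at $\vartheta h^d$. The truncation is inactive with probability at least $1-2ne^{-\log^2n}$, and it changes the total mean by at most $2e^{-\log^2n}$. The truncated variables are independent and nonnegative, so their total variance is at most $C\vartheta h^{2d}$. By Bernstein's inequality, a deviation of $n^{-\eta/4}h^d$ has probability at most $2\exp(-cn^{\eta/2}/\log^4n)$.

These bounds are smaller than every power of $n$, while $h\ge n^{-C}$ because $v_{\max}\ge1/M$. Take a union bound over dyadic $h$ and over boxes with corners in a grid of mesh $n^{-C'}$, for a large constant $C'$. Any other small box lies between two grid boxes whose volumes differ by $O(n^{-C'})$. This completes the proof. □

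On $\Omega_n$ we have $\nu(Q)\le Ch^d$ for small boxes, and hence $\nu(\Sigma)\le Ch$. Partitioning the cube into small boxes gives $\nu(\varphi)=\int\varphi p+O(\omega)$ for each fixed Lipschitz function $\varphi$.

Suppose instead that $\varphi$ vanishes outside a small box, is bounded by $C$, and has Lipschitz constant at most $C/h$. Cutting that box into about $n^{\eta/8}$ congruent pieces gives
$$\nu(\varphi)=\int\varphi p+O(\omega h^d).\tag{B.2}$$

### B.2. Linear and quadratic forms

Write $(\xi\otimes\xi)(\Gamma)=\iint\Gamma(x,y)\,\xi(dx)\xi(dy)$.

**LEMMA 2.** *Let $\Gamma$ and $\varphi$ be $\mathcal T$-measurable.*

(a) *If $|\Gamma|\le CE_h$ and $|\varphi|\le Ch^2$, then $\|(\xi\otimes\xi)(\Gamma)\|_{(2)}+\|\xi(\varphi)\|_{(2)}\le CR$.*

(b) *If $|\Gamma(x,y)|\le C[\omega+1_\Sigma(x)]E_h(x,y)$ and $|\varphi|\le Ch^2(\omega+1_\Sigma)$, then the same sum is at most $\omega R$.*

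**PROOF.** Subject $i$ has at most $CN_i^{2d-r}$ pairs of records that share exactly $r$ time points. Both records of such a pair lie in a given small box $Q$ with probability at most $Ch^{2d-r}$. Since $v_i\le Cm_iN_i^{-d}$,
$$E\nu_i(Q)^2\le Cr_ih^{2d}.\tag{B.3}$$

Suppose that $|\Gamma(x,y)|\le w(x)E_h(x,y)$, where $w=1$ or $w=1_\Sigma$. Let $\bar w=1$ or $\bar w=h$, respectively. Put $X_{ik}=(\nu_i\otimes\nu_k)(wE_h)$.

By Minkowski's inequality, the conditional $L^2$ norm of $(\xi_i\otimes\xi_k)(\Gamma)$ is at most $CX_{ik}$. Terms with $i\ne k$ that belong to different unordered pairs are conditionally uncorrelated. Therefore
$$\|(\xi\otimes\xi)(\Gamma)\|_{(2)}\le C\Big\|\sum_iX_{ii}\Big\|_{(2)}+C\Big(\sum_{i\ne k}EX_{ik}^2\Big)^{1/2}.\tag{B.4}$$

For $i\ne k$, Jensen's inequality for $\nu_k/m_k$ and (B.3) give
$$EX_{ik}^2\le m_k^2\int E\Big[\int w(x)E_h(x,y)\,\nu_i(dx)\Big]^2p(y)\,dy\le C\bar w\,m_k^2r_i .$$

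For $i=k$, cover the support of $w$ by at most $C\bar wh^{-d}$ boxes of side $h$, and enlarge each by $2h$ in every direction. Then $X_{ii}$ is at most $h^{-d}$ times the sum of $\nu_i(Q)^2$ over the enlarged boxes. Hence $EX_{ii}\le C\bar wr_i$.

Next, let $P_i$ count the pairs $(j,l)$, including $j=l$, with $|T_{ij}-T_{il}|\le2h$. Then $X_{ii}\le v_i^2h^{-d}P_i^d$. Given $T_{ij}$, the number of admissible $l$ is one plus a binomial variable with mean at most $CN_ih$. Thus $(EP_i^{2d})^{1/(2d)}\le CN_i(1+N_ih)$, and
$$EX_{ii}^2\le Cr_i^2,\qquad \sum_iEX_{ii}^2\le\omega R^2.\tag{B.5}$$

The $X_{ii}$ are independent, so (B.4) is at most $C(\bar w^{1/2}+\omega)R$. This proves (a) for $\Gamma$. Splitting $\Gamma$ according to whether $x\in\Sigma$ proves (b).

Finally, $E\xi(\varphi)^2\le C\sum_iE\nu_i(|\varphi|)^2$. This is at most $Ch^4a_0$ in (a) and at most $Ch^4a_0(\omega^2+h)$ in (b). Since $h^4a_0\le CR^2$, the proof is complete. □

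**LEMMA 3.** *Let $L=K$ or $L=K*K$, and define*
$$\Gamma_L(x,y)=\frac1{h^dp(x)}\prod_{k\le d}L\Big(\frac{x_k-y_k}h\Big),\qquad 
\Psi_L(h)=\sum_{r=1}^d\binom dr\frac{L(0)^ra_rI_r}{h^r}.$$
*Then*
$$\big\|(\xi\otimes\xi)(\Gamma_L)-\|\bar D\|_p^2-\Psi_L(h)\big\|_{(2)}\le\omega R,\qquad 
h^2\big\|\xi(B)-\langle B,\bar D\rangle_p\big\|_{(2)}\le\omega R .$$

**PROOF.** For a deterministic $\varphi$, put $\zeta_i(\varphi)=\xi_i(\varphi)-m_i\langle\varphi,D_i\rangle_p$. Given $U_i$, the variable $\zeta_i(\varphi)/m_i$ is a centered U-statistic of order $d$ in the pairs $(T_{ij},e_{ij})$. Its variance is at most $d/N_i$ times the second moment of its kernel. Hence
$$E\zeta_i(\varphi)^2\le C\frac{m_i^2}{N_i}\int\varphi^2.\tag{B.6}$$
The second assertion follows, because $h^4a_1\le ChR^2$.

*Terms from different subjects.* For $i\ne k$, let
$$H_{ik}=(\xi_i\otimes\xi_k)(\Gamma_L)-m_im_k\langle D_i,D_k\rangle_p .$$
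Put
$$\varphi_i(y)=\int\Gamma_L(x,y)\,\xi_i(dx),\qquad \tilde D_k(x)=\int\Gamma_L(x,y)D_k(y)p(y)\,dy .$$
Then
$$H_{ik}=\zeta_k(\varphi_i)+m_k\zeta_i(\tilde D_k)+m_im_k\langle D_i,\tilde D_k-D_k\rangle_p .$$

By (B.3), $E\int\varphi_i^2\le Cr_i$. Since $\int L=1$, the norm $\|\tilde D_k(x)-D_k(x)\|_{(2)}$ is $O(h^\alpha)$ outside $\Sigma$, and it is bounded on $\Sigma$. Independence of the two subjects and (B.6) now give
$$EH_{ik}^2\le C\Big(\frac{r_im_k^2}{N_k}+\frac{m_i^2m_k^2}{N_i}\Big)+\omega m_i^2m_k^2 .$$
The conditional mean of $H_{ik}$ given either subject is zero, so different unordered pairs are uncorrelated. By (B.1),
$$E\Big(\sum_{i\ne k}H_{ik}\Big)^2\le CRa_1+\omega a_0^2\le\omega R^2 .$$

*Terms from one subject.* By (B.5), $\sum_i(\xi_i\otimes\xi_i)(\Gamma_L)$ has variance at most $\omega R^2$. The sum $\sum_im_i^2\|D_i\|_p^2$ has mean $a_0I_0$ and variance at most $C\sum_im_i^4\le\omega R^2$. It remains to prove
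$$\sum_iE(\xi_i\otimes\xi_i)(\Gamma_L)=a_0I_0+\Psi_L(h)+O(\omega R).\tag{B.7}$$

For $d=1$, identical records contribute $a_1L(0)I_1/h$. Distinct records contribute $(a_0-a_1)[I_0+O(h^\alpha)]$. This gives (B.7).

For $d=2$, note that $\sum_iN_i(N_i-1)(N_i-2)v_i^2=a_1-a_2$. Pairs of records $(j,l)$, $(j',l')$ fall into five classes.

1. Identical records contribute $a_2L(0)^2I_2/h^2$.
2. Suppose exactly one of $j=j'$ and $l=l'$ holds. For records at $(s,t)$ and $(s,t')$, the conditional covariance is $E[D_i(s,t)D_i(s,t')]+\sigma^2\gamma(t,t')$. This equals $V_2(s,t)+O(h^\alpha)$ when $|t-t'|\le2h$. By symmetry, the class contributes $2(a_1-a_2)L(0)[I_1+O(h^\alpha)]/h$.
3. Pairs with four distinct indices contribute $[a_0+O(a_1)][I_0+O(h^\alpha)]$.
4. If $(j',l')=(l,j)$, the kernel vanishes unless the two times are within $2h$. The contribution is $O(a_2/h)$.
5. If exactly one index is shared, in different positions, the kernel vanishes unless the other two times are within $2h$ of the shared one. The contribution is $O(a_1)$.

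Since $a_2/h+a_1\le ChR$, (B.7) follows. □

### B.3. Proof of the expansion

**PROOF OF THEOREM 3.1.** We work on $\Omega_n$. Let $\mathbf z(u)=(1,u_1,\dots,u_d)^\top$, and define
$$S(x)=\int(\mathbf z\mathbf z^\top)\Big(\frac{y-x}h\Big)\mathbf K_h(y-x)\,\nu(dy),$$
$$W(x,y)=(1,0,\dots,0)\,S(x)^{-1}\mathbf z\Big(\frac{y-x}h\Big)\mathbf K_h(y-x).$$

By (B.2), $S(x)=ES(x)+O(\omega)$. Every window contains an orthant of the kernel's support, so the smallest eigenvalue of $ES(x)$ is bounded away from zero. If $x$ is at distance at least $h$ from the boundary, then $ES(x)$ is within $O(h)$ of a diagonal matrix with first entry $p(x)$. For such $x$,
$$W(x,y)=\mathbf K_h(y-x)[1/p(x)+O(\omega)].\tag{B.8}$$
For all $x$, the Lipschitz property of $K$ shows that $W$ is Lipschitz in $h$ on $H_n$ and that, almost everywhere,
$$|W(x,y)|+|h\,\partial_hW(x,y)|\le Ch^{-d}1\{|x-y|_\infty\le h\}.\tag{B.9}$$

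Now $\operatorname{df}(h)=\int W(x,x)\,\nu(dx)$. Since $\nu(1/p)=1+O(\omega)$ and $\nu(\Sigma)\le Ch$, we obtain (3.3).

The smoother reproduces affine functions, so
$$\hat g_h(x)-g(x)=b(x)+\int W(x,y)\,\xi(dy),$$
where
$$b(x)=\int W(x,y)[g(y)-g(x)-\nabla g(x)\cdot(y-x)]\,\nu(dy).$$
By (B.9), $|b|+|h\,\partial_hb|\le Ch^2$. Where (B.8) holds, Taylor's formula and (B.2) give $b=h^2[B+O(\omega)]$.

Let $\varpi$ be either $\nu$ or $p\,dx$. Then $\int b^2\,d\varpi=h^4[\beta+O(\omega)]$. Define
$$\varphi_\varpi(y)=\int W(x,y)b(x)\,\varpi(dx),\qquad 
\Gamma_\varpi(y,y')=\int W(x,y)W(x,y')\,\varpi(dx).$$
We have the exact identities
$$\int(\hat g_h-g)^2\,d\varpi=\int b^2\,d\varpi+2\xi(\varphi_\varpi)+(\xi\otimes\xi)(\Gamma_\varpi),\tag{B.10}$$
$$\operatorname{RSS}(h)=\sum_{i,\mathbf j}v_i\varepsilon_{i\mathbf j}^2+\int(\hat g_h-g)^2\,d\nu-2\xi(b)-2(\xi\otimes\xi)(W).\tag{B.11}$$

By (B.2), (B.8) and (B.9), each of
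$$b-h^2B,\qquad \varphi_\varpi-h^2B,\qquad W-\Gamma_K,\qquad \Gamma_\varpi-\Gamma_{K*K}$$
satisfies the bound in Lemma 2(b). The derivatives of $b$, $\varphi_\varpi$, $W$ and $\Gamma_\varpi$ with respect to $\log h$ satisfy the bounds in Lemma 2(a).

Let $Y$, viewed as a function of $\log h$, be $1_{\Omega_n}/R(h)$ times any one of the remainders
$$\xi(b)-h^2\langle B,\bar D\rangle_p,\qquad \xi(\varphi_\varpi)-h^2\langle B,\bar D\rangle_p,$$
$$(\xi\otimes\xi)(W)-\|\bar D\|_p^2-\Psi_K(h),\qquad (\xi\otimes\xi)(\Gamma_\varpi)-\|\bar D\|_p^2-\Psi_{K*K}(h).$$
Lemmas 2(b) and 3 give $EY^2\le\omega$. Lemma 2(a) gives $E(Y')^2\le C$, because $|hR'|+|h\Psi_L'|\le CR$ and $h^2\|\langle B,\bar D\rangle_p\|_{(2)}\le CR$.

For large $n$, the interval $\log H_n$ has length between $1$ and $C\log n$. Therefore
$$E\sup Y^2\le E\int\big(Y^2+2|YY'|\big)\le\omega\log n\to0 .$$
All four remainders are thus uniformly $o_p(R(h))$.

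Substitute them in (B.10) and (B.11), using $(K*K)(0)=\|K\|^2$ and $K(0)=\chi\|K\|^2$. This gives (3.1) and (3.2), with
$$C_n=\sum_{i,\mathbf j}v_i\varepsilon_{i\mathbf j}^2-\|\bar D\|_p^2 .$$
The sum has mean $J$ and variance $O(a_0)$, and $E\|\bar D\|_p^2=A_0\to0$. Hence $C_n\to J$ in probability. □

**PROOF OF COROLLARY 3.1.** By (3.3),
$$\frac{\kappa_n\operatorname{df}(h)}M=\frac{\lambda_n\chi^dA_d}{Jh^d}[1+o_p(1)],$$
which tends to zero uniformly. Also $\operatorname{RSS}(h)=J+o_p(1)$ uniformly. Therefore
$$\operatorname{GCV}(h)=\operatorname{RSS}(h)+2\lambda\chi^dA_d/h^d+o_p(R),$$
and (3.2) gives the result. □

## APPENDIX C: THE BANDWIDTH SELECTED BY GCV

Parametrize the bandwidth by $y=(A_d/h^d)^{1/2}$, and give $y$ the same subscripts and accents as $h$. Put $q=0$ for $d=1$ and $q=A_1/\sqrt{A_2}$ for $d=2$. In the second case $q^2=\pi_n\iota A_0$, and $\pi_n\le1$ by the Cauchy–Schwarz inequality. In both cases $q^2\le CA_0$, and
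$$R=\beta h^4+y^2+2qy+A_0,\qquad 
\operatorname{GCV}=C_n+\beta h^4+\theta y^2-2\rho qy+o_p(R).\tag{C.1}$$
It follows that $R\asymp h^4+y^2+a_0$ and $R_*\asymp a_0+a_d^{4/(4+d)}$.

By (C1), $v_{\max}a_0\le n^{-\delta}a_d$ and $v_{\max}^2\le n^{-\delta}a_d$. Also $a_d\le a_0\le n^{-\delta}$. Consequently,
$$R_*\le Cn^{-2\delta/3},\qquad y_-^2\asymp n^{-\eta}a_d/v_{\max}\ge cn^{\delta/2-\eta}R_*,\qquad h_-^4\le CR_*.\tag{C.2}$$
By (C2), every sequence of bandwidths with $R(h)=O(R_*)$ therefore lies in $H_n$ for large $n$.

For $\theta>0$, define
$$F(h)=\beta h^4+\theta(y-\rho q/\theta)^2,$$
and let $h_G$ be its minimizer on $(0,\infty)$.

**LEMMA 4.** *If $\theta>0$, then*
$$R(h_G)=O(R_*),\qquad \hat y-y_G=o_p(R_*^{1/2}),\qquad R(\hat h)-R(h_G)=o_p(R_*).$$

**PROOF.** Uniformly in $h$, we have $F+A_0\asymp R$. Since $F(h_G)\le F(h_0)$, it follows that $R(h_G)=O(R_*)$, and so $h_G\in H_n$. By (C.1),
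$$F(\hat h)\le F(h_G)+o_p(1)[R(\hat h)+R(h_G)].$$
This first gives $R(\hat h)=O_p(R_*)$, and then $0\le F(\hat h)-F(h_G)=o_p(R_*)$.

The term $\beta h^4$ is a positive multiple of $y^{-8/d}$ and is convex in $y$. Hence
$$\theta(\hat y-y_G)^2\le F(\hat h)-F(h_G),$$
which proves the second assertion.

Finally, $R-F$ is a quadratic polynomial in $y$, with leading coefficient $1-\theta$ and linear coefficient $O(q)$. Both $q$ and $y_G$ are $O(R_*^{1/2})$, so the third assertion follows. □

**PROOF OF THEOREM 4.1.** Part (a) follows from Lemma 4, (3.1) and $\|\bar D\|_p^2=O_p(a_0)$.

For (b), we have $\theta<0$. By (C.2), the quantities $q^2$, $A_0$ and $h_-^4$ are all $o(y_-^2)$. Thus $R(h_-)\sim y_-^2$, and (C.2) gives the stated orders of $R(h_-)$ and $\mathcal E(h_-)$.

On $H_n$ we have $y\le y_-$, and so $R(h)\le\beta h^4+Cy_-^2$. The inequality $\operatorname{GCV}(\hat h)\le\operatorname{GCV}(h_-)$ and (C.1) now give
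$$[1-o_p(1)]\beta\hat h^4+|\theta|(y_-^2-\hat y^2)\le o_p(y_-^2).$$
Hence $\hat y/y_-\to1$, that is, $\hat h/h_-\to1$. The two random terms of (3.1) are $O_p(R_*)$ at $\hat h$, which is $o_p(R(h_-))$. This proves the claim about the loss. □

**PROOF OF COROLLARY 4.1 AND THEOREM 4.2.** By Lemma 4, it suffices to study $h_G$.

*Non-dense data.* Here $q^2+A_0=o(R_*)$. Uniformly in $h>0$,
$$R\sim\beta h^4+A_d/h^d,\qquad F\sim\beta h^4+\theta A_d/h^d .$$
Rescaling $h$ by $A_d^{1/(4+d)}$ shows that $h_G/h_0\to\theta^{1/(4+d)}$. At $h_0$, the bias and variance terms have limiting shares $d/(4+d)$ and $4/(4+d)$ of the risk. Hence
$$\mathcal E(h_G)\to\frac{4+d\theta}{(4+d)\,\theta^{d/(4+d)}}.$$
Since $y_G^2\asymp R_*$, Lemma 4 also gives $\hat h/h_G\to1$. This proves both parts (a).

*Ultra-dense data.* At $h_1=a_d^{1/(4+d)}$ we have $h_1^4+y_1^2=o(A_0)$, so $R_*\sim A_0$. Evaluating $F$ at $y=\max(y_1,\rho q/\theta)$ shows that $F(h_G)=o(A_0)$. Therefore
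$$h_G^4=o(A_0),\qquad y_G=\rho q/\theta+o(A_0^{1/2}).\tag{C.3}$$
Substitution in (C.1) gives
$$R(h_G)=A_0+[(1+\rho/\theta)^2-1]q^2+o(A_0),$$
which proves both parts (b).

*The case $\lambda=1$.* Now $\theta=1$. If $q^2=o(R_*)$, then $F=R-A_0+o(R)$ uniformly, so $\mathcal E(h_G)\to1$. This proves Corollary 4.1(c) and the sufficiency in Theorem 4.2(c).

For $d=2$, the first-order conditions for $R$ and $F$ are
$$y_0^5(y_0+q)=2\beta A_2^2=y_G^5(y_G-\rho q).\tag{C.4}$$
In particular, $y_G>\max(y_0,\rho q)$.

Suppose that $q^2\ge\epsilon R_*$ along a subsequence. Then $u=y_0/q$ lies in $[0,\epsilon^{-1/2}]$. By (C.4), $y_G/q$ is the root $u'\ge\rho$ of $u'^5(u'-\rho)=u^5(u+1)$. The difference $u'-u$ is continuous and positive on this compact interval, so it is bounded below by a positive constant. Since $R-y^2$ is convex in $y$,
$$R(h_G)-R_*\ge(y_G-y_0)^2\ge cq^2\ge c\epsilon R_* .$$
This proves the necessity. For equal counts and weights, $a_1^2/a_2\asymp a_0=1/n$ and $a_2\asymp1/(nN^2)$, so the condition becomes $N=o(n^{1/4})$.

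For (d), put $y_2=\rho q+(1+\rho)y_0$. Since $\rho\ge1$, we have $y_2\ge y_0+q$, and therefore
$$y_2^5(y_2-\rho q)\ge y_0^5(y_0+q).$$
By (C.4), $y_G\le y_2$, which means $y_G+q\le(1+\rho)(y_0+q)$. Now write
$$R=\beta h^4+(y+q)^2+(A_0-q^2).$$
All three terms are nonnegative when $\iota\le1$. In passing from $h_0$ to $h_G$, the first decreases, the second grows by a factor of at most $(1+\rho)^2=4\chi^2$, and the third is unchanged. □

**PROOF OF COROLLARY 4.2.** Here $\theta=1$, $A_0=I_0/n$ and $nq^2\to I_1^2/I_2>0$. By Lemma 4 and (C.3), $\hat y/(\rho q)\to1$. Equivalently, $\hat h\,\rho A_1/A_2\to1$, which is (a). Part (b) follows from (3.1), because $\hat h^2\langle B,\bar D\rangle_p=o_p(1/n)$ and $\rho^2+2\rho=4\chi^2-1$.

For (c), we use the following special case of Theorem 3.2 of Zhang and Wang (2016). Suppose that the design is uniform, counts and weights are equal, $\gamma$ has bounded second derivatives, and the curves and errors have bounded sixth moments. If $N/n^{1/4}\to\infty$ and $h_*=x_*/N$, then $\sqrt n\,[\hat\gamma_{h_*}(s,t)-\gamma(s,t)]$ is asymptotically normal with mean zero and variance (4.1). Indeed, their constants are $C_0=1$ and $C_0'=x_*^2$, the ratio in their condition (D2a) is $O(n^{-1/2})$, and $\sqrt n\,h_*^2\to0$.

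By (B.3), (B.9) and the bound on $h\,\partial_hb$,
$$E\big[1_{\Omega_n}|h\,\partial_h\hat\gamma_h(s,t)|^2\big]\le CR(h).$$
Integration with respect to $\log h$ gives, for $0<\epsilon<1$,
$$E\Big[1_{\Omega_n}\sup_{|\log(h/h_*)|\le\epsilon}|\hat\gamma_h(s,t)-\hat\gamma_{h_*}(s,t)|\Big]\le C\epsilon n^{-1/2}.$$
By (a), replacing $h_*$ with $\hat h$ therefore changes the estimator by $o_p(n^{-1/2})$. □

## APPENDIX D: GENERAL PENALTIES

**PROOF OF THEOREM 5.1.** Condition (C1) holds with $\delta=1$. Consider models with $\mu=0$, Gaussian errors and $U=G\phi_a$, where
$$\phi_a(t)=\frac{1+a\sqrt2\cos(2\pi t)}{\sqrt{1+a^2}} .$$
Here $G$ is symmetric and either bounded or Gaussian, with $EG^2=1$ and $\operatorname{Var}(G^2)=\varsigma>0$. Since $\int\phi_a^2=1$,
$$I_0=\varsigma,\qquad I_1=\varsigma+\sigma^2,\qquad J=I_2=\varsigma+2\sigma^2+\sigma^4 .$$
The constant $\beta$ is continuous in $a$, vanishes at $a=0$ and is positive for $a>0$. It can therefore be given any sufficiently small positive value.

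Take two such models with a common value $b_0$ of $\beta/I_2$. For model $k$, put $u_k=I_1/I_2$ and $w_k=I_0/I_2$, and suppose that $u_1>u_2$. Uniformly in $x>0$,
$$\frac{nR_k(x/N)}{I_2}\sim\psi_k(x):=b_0x^4+\frac{\|K\|^4}{x^2}+\frac{2\|K\|^2u_k}x+w_k .\tag{D.1}$$

*Step 1: ordering of the selected bandwidths.* Generate data from the two models with the same observation times, and let $\check h_1,\check h_2$ be the selected bandwidths. Put
$$\Phi(h)=\log\operatorname{RSS}_1(h)-\log\operatorname{RSS}_2(h).$$
Each $\check h_k$ does at least as well as the other for its own criterion. Take logarithms and add these two inequalities. The penalties cancel, and we obtain
$$\Phi(\check h_1)\le\Phi(\check h_2).\tag{D.2}$$

Now take logarithms in (3.2), using $C_n\to I_2$ and $\sup_{H_n}R\to0$. The terms in $h^4$ and $h^{-2}$ are the same for the two models, and $R_1\asymp R_2$. Hence, uniformly on $H_n$,
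$$\Phi(h)=C_n'-\frac{2\rho\|K\|^2(u_1-u_2)}{nNh}+o_p(R_1(h)),\tag{D.3}$$
where $C_n'$ does not depend on $h$.

Suppose there are constants $x'>x''>0$ such that, for large $n$,
$$\mathcal E_1(h)\le\Lambda\ \Rightarrow\ Nh\ge x',\qquad \mathcal E_2(h)\le\Lambda\ \Rightarrow\ Nh\le x''.\tag{D.4}$$
On the event that $\mathcal E_k(\check h_k)\le\Lambda$ for both $k$, the remainders in (D.3) at $\check h_1$ and $\check h_2$ are $o_p(1/n)$. Therefore
$$n[\Phi(\check h_1)-\Phi(\check h_2)]\ge2\rho\|K\|^2(u_1-u_2)\Big(\frac1{x''}-\frac1{x'}\Big)+o_p(1).$$
By (D.2), the probability of this event tends to zero. Hence
$$\sum_{k=1}^2P_k\{\mathcal E(\check h)>\Lambda\}\ge1-o(1).$$
It remains to choose models that satisfy (D.4).

*Step 2: arbitrary $\Lambda$.* For a large constant $\ell$, take $b_0=\ell^{-6}$. In both models, let $G^2=1\pm1/\ell$ with equal probabilities, so that $\varsigma=\ell^{-2}$. Take $\sigma^2=1$ in model 1 and $\sigma^2=\ell$ in model 2. The required values $\beta=b_0I_2$ are $O(\ell^{-4})$ and are therefore attainable. We have
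$$u_1\ge1/3,\qquad u_2\le1/\ell,\qquad w_1,w_2\le\ell^{-2}.$$
It follows that
$$\min\psi_1\le\psi_1(\ell^{6/5})\le C\ell^{-6/5},\qquad \min\psi_2\le\psi_2(\ell)\le C\ell^{-2}.$$

On the other hand, $\psi_1(x)\ge c\ell^{-11/10}$ for $x\le2\ell^{11/10}$, and $\psi_2(x)\ge\ell^{-8/5}$ for $x\ge\ell^{11/10}$. The constants depend only on $K$. On these two ranges, $\psi_k/\min\psi_k$ is at least $c\ell^{1/10}$ and $c\ell^{2/5}$, respectively. For large $\ell$, (D.1) therefore gives (D.4) with $x'=2\ell^{11/10}$ and $x''=\ell^{11/10}$.

*Step 3: Gaussian models.* Let $G$ be standard normal, so that $\varsigma=2$, and fix a small $b_0$. Take $\sigma^2=1$ in model 1 and $\sigma^2=2$ in model 2. Then $u_1=3/5$ and $u_2=2/5$. The unique minimizer $x_k$ of $\psi_k$ solves
$$2b_0x^6=\|K\|^4+\|K\|^2u_kx,$$
so $x_1>x_2$. Choose $x_2<x''<x'<x_1$. Then (D.4) holds for every $\Lambda>1$ sufficiently close to one. □

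**PROOF OF THEOREM 5.2.** Apply Theorem 3.1 with $\eta/2$ in place of $\eta$. For large $n$, the enlarged range contains $h/2$ and $2h$ for every $h\in H_n$. Also $R(h/2)\asymp R(2h)\asymp R(h)$. By (3.2) and the equations for $c_1,c_2,c_3$, the criterion equals
$$(c_1+c_2+c_3)C_n-A_0+R(h)[1+o_p(1)]$$
uniformly on $H_n$. By (C.2), $h_0\in H_n$ for large $n$. Hence $R(\tilde h)\le R_*[1+o_p(1)]$. □
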